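\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks, linkcolor=magenta, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bi}{\mathrm{i}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\q}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
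\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bin}{\mathrm{Bin}}

\title{A Short Proof of SQ Hardness \\ for Single Neurons with Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Diakonikolas, Kane, Ren and Sun proved that Statistical Query (SQ) algorithms need
super-polynomial resources to learn a ReLU with Massart noise to squared error
$1/\poly(\log d)$, even when the optimal error is far smaller. We give a short,
self-contained proof of their theorem. The hard distribution is given by an explicit
formula, and its analysis comes down to one orthogonal projection and the eigenvalues of a
$3\times 3$ matrix. It uses no moment matching, LP duality or SQ dimension.
The proof rules out constant error, for labels in $\{0,1\}$ and weights in $\{\pm1\}$.
It also yields their results for other activations and for low-weight Boolean halfspaces.
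\end{abstract}

\section{Introduction} \label{sec:intro}

A single neuron with activation $f:\R\to\R$ is a function $\bx\mapsto f(\langle\bw,\bx\rangle)$
on $\R^d$. The standard example is $f(u)=\relu(u)=\max\{0,u\}$, and the choice $f=\sign$ gives
halfspaces. A learner has access to a distribution on pairs $(\bX,Y)\in\R^d\times\R$, with no
assumption on the marginal of $\bX$. It may return any hypothesis $h:\R^d\to\R$. Its squared
error $\E[(h(\bX)-Y)^2]$ is compared with $\opt$, the infimum of this error over all neurons with
activation $f$. For halfspaces, the 0-1 error is used instead.

With adversarial labels, even weak learning of halfspaces is hard~\cite{Dan16}. The following
model~\cite{MN06} limits the adversary at every point separately.

\begin{definition}[Massart Noise] \label{def:massart}
A distribution on $(\bX,Y)$ has \emph{$\eta$-Massart noise} with respect to a target $g$ if
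$\Pr[Y\ne g(\bX)\mid\bX]\le\eta$ almost surely.
\end{definition}

In this model halfspaces can be learned efficiently to error $\eta+\epsilon$~\cite{DGT19}.
For Statistical Query (SQ) algorithms on $\R^d$, Diakonikolas and Kane~\cite{DK22} showed that
this is optimal up to a constant factor, even when $\opt$ is tiny. Nasser and Tiegel~\cite{NT22}
simplified their construction and removed the constant. Both works use Gaussian-based instances.
In~\cite{NT22} the two classes differ by a super-polynomially small shift, so that construction
does not directly give small weights or Boolean examples.

Diakonikolas, Kane, Ren and Sun~\cite{DKRS22} obtained SQ hardness for ReLUs and halfspaces of
polynomial weight on the hypercube. Theirs is the only proof of this result that we know of.
It constructs two measures that nearly match moments with the binomial distribution, one of them
through LP duality and estimates on trigonometric polynomials. It then applies a correlation
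lemma for Kravchuk moments~\cite{DKS22}, a packing of subsets, and the SQ dimension bound
of~\cite{FGRVX17}. It is natural to ask:
\begin{center}
{\em Can a hard Massart instance for a single neuron\\ be written down explicitly and checked directly?}
\end{center}
We show that it can.

\subsection{Our Results} \label{ssec:results}

Throughout, $c_1>1$ and $c_2>0$ are arbitrary constants with $c_1+c_2<2$, the dimension $d$ is
sufficiently large, and
\[
\tau:=\exp(-(\log d)^{c_1}),\qquad \zeta:=\exp(-(\log d)^{c_2}) \;.
\]
We call an SQ algorithm \emph{$\tau$-bounded} if it makes at most $1/\tau$ queries, each of
tolerance at least $\tau$.

\begin{theorem}[SQ Hardness for ReLUs] \label{thm:relu}
Fix $0<\eta\le1/2$. No $\tau$-bounded SQ algorithm learns a ReLU on $\R^d$ with $\eta$-Massart
noise to squared error $\eta/4$. This remains true when $\opt\le\zeta$, the examples lie in
$\{0,1\}^d$, the labels lie in $\{0,1\}$, and the target has weights in $\{\pm1\}$.
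\end{theorem}

The main theorem of~\cite{DKRS22} (Theorem~1.2 there, in its precise form Theorem~4.3) has
$\eta=1/3$, exponents $1.05$ and $8/9$, total weight $\poly(d)$, and error $1/\poly(\log d)$.
It follows by taking $c_1=1.06$ and $c_2=0.9$, and the error improves to $1/12$.
As in~\cite{DKRS22}, the result extends, with weight $\poly(d)$ and rescaled labels, to every
nonzero activation that vanishes on the negative axis.

The same instance gives the other two theorems of that paper. The first concerns a variant of the
noise model.

\begin{definition}[$L_2$-Massart Noise and Fast Convergence~\cite{DKRS22}] \label{def:L2}
A distribution has \emph{$\eta$-$L_2$-Massart noise} with respect to $g$ if
$\E[(Y-g(\bX))^2\mid\bX]\le4\eta$ almost surely. An activation $f$ is \emph{fast convergent} if,
possibly after replacing $f(u)$ by $f(-u)$, there are $f_-\in\R$ and $\kappa>0$ with
$|f(u)-f_-|=O(|u|^{-\kappa})$ as $u\to-\infty$.
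\end{definition}

\begin{theorem}[SQ Hardness with $L_2$-Massart Noise] \label{thm:L2}
Let $f$ be fast convergent, and fix $c_+$ with $\Delta:=f(c_+)-f_-\ne0$. No $\tau$-bounded SQ
algorithm learns a neuron with activation $f$ and $(2\Delta^2/9)$-$L_2$-Massart noise to squared
error $\Delta^2/12$. This remains true when $\opt\le\zeta$, the examples lie in $\{0,1\}^d$, and
the target has total weight $O(d^2)$.
\end{theorem}

\begin{theorem}[SQ Hardness for Low-Weight Boolean Halfspaces] \label{thm:ltf}
Fix $0<\eta\le1/2$. No $\tau$-bounded SQ algorithm learns $\{\pm1\}$-weight halfspaces on
$\{0,1\}^d$ with $\eta$-Massart noise to 0-1 error $\eta/4$, even when $\opt\le\zeta$.
\end{theorem}

In Section~\ref{ssec:sharp}, which the other results do not use, we raise $\eta/4$ in
Theorem~\ref{thm:ltf} to $\eta-\epsilon$. The threshold $\eta$ found in~\cite{NT22} for $\R^d$ thus
persists for $\{\pm1\}$ weights on the hypercube.

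\subsection{Technical Overview} \label{ssec:techniques}

We keep the outline of~\cite{DK22,DKRS22}. The label depends on a hidden binomial statistic
$t\in\{0,\dots,n\}$ of the example. Label $1$ is given a weight $a(t)$ supported on the multiples
of a modulus, which for us is $4$. Label $0$ is given a weight $b(t)$ that vanishes on the set $J$
of multiples near the mean of $t$. The target is $\I[t\in J]$, which is the ReLU of a polynomial of
degree $2|J|$. As in~\cite{Dan16}, this polynomial becomes linear once monomials are taken as
features, so that $\log d\approx|J|\log n$. Since $|J|$ is much smaller than $n$, a lower bound of
$2^{\Omega(n)}$ is super-polynomial in $d$.

The difficulty is to make $b$ vanish on $J$ without revealing $t$. Where earlier proofs match
moments, we ask that $a$ and $b$ be \emph{high-pass}: each is a constant plus a combination of
exponentials $z^t$ with $z$ on the unit circle and far from $1$. This shortens both halves of the
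argument.

First, hardness is almost immediate. We let $t$ count the agreements between the example and a
secret string. Then $z^t$ factors over the coordinates, so its matrix is a Kronecker power and has
exponentially small norm. (We use three letters because over two letters the frequency $z=-1$
would not be damped.)

Second, $b$ has a formula. Summing translates of the Fej\'er kernel gives a function $\varphi$
with values in $[0,1]$ and frequencies in $(-\pi/2,\pi/2)$ that equals $\I[t\in J]$ on multiples
of $4$. Multiplying by $(-1)^t$ moves its frequencies to the left half of the circle. So we take
\[
a(t)=\I[4\mid t],\qquad b(t)=1-(-1)^t\varphi(t)\;.
\]

Several ingredients are borrowed. Clearing $J$ by translates of one signed measure is the idea
of~\cite[Lemma~3.11]{DKRS22}, where the measure comes from LP duality. Their Lemma~3.10 factors
$z^t$ over coordinates in order to bound moments, and Section~\ref{ssec:L2} follows their passage
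to other activations. Interpolation by Fej\'er kernels is classical~\cite[Chapter~X]{Zyg59}, and
multiplication by $(-1)^t$ is a standard step in building dual polynomials (see~\cite{BT15}).
Spectral and second-moment arguments for SQ lower bounds are also
standard~\cite{BFJ94,Yang05,Sim06}. Our contribution is to replace moment matching by the
high-pass condition, for which these tools suffice.

\section{Preliminaries} \label{sec:prelims}

\paragraph{Notation} Logarithms are natural, $\I[\cdot]$ is an indicator, and $\bi^2=-1$.
Asymptotic notation refers to $d\to\infty$ with all constants fixed. Let $\Sigma=\{1,2,3\}$.
For $\bs,\bx\in\Sigma^n$, let $t(\bs,\bx)$ be the number of $k$ with $s_k=x_k$. The symbols
$\E_\bs$, $\E_\bx$ and $\Pr_\bs$ refer to the uniform distribution on $\Sigma^n$, and $\|\cdot\|$
is the corresponding $L_2$-norm. We reserve $T$ for a $\bin(n,1/3)$ variable. If one of $\bs,\bx$
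is fixed and the other is uniform, then $t(\bs,\bx)$ has the law of $T$.

\begin{fact}[Hoeffding's Inequality~\cite{Hoe63}] \label{fact:hoeffding}
For $R>0$, we have $\Pr[|T-n/3|>R]\le2\exp(-2R^2/n)$.
\end{fact}

\paragraph{Statistical Query Algorithms}
An SQ algorithm~\cite{Kea98} sees a distribution $\D$ on labeled examples only through an oracle.
A query of tolerance $\tau$ is a function $\psi(\bx,y)$ with values in $[-1,1]$, and any number
within $\tau$ of $\E_\D[\psi]$ is a valid answer. The algorithm may be adaptive and randomized.
It \emph{learns to error $\alpha$} if, for every admissible $\D$ and every valid oracle, its
hypothesis has error at most $\alpha$ with probability at least $2/3$.

\section{SQ Hardness Construction} \label{sec:construction}

\subsection{Generic SQ Lower Bound} \label{ssec:generic}

\begin{definition}[Hidden String Distribution] \label{def:hidden}
Let $A_0,A_1:\Z\to\R_{\ge0}$ satisfy $Z:=\E[A_0(T)+A_1(T)]>0$. For $\bs\in\Sigma^n$, define a
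distribution on $\Sigma^n\times\{0,1\}$ by
\[
\p_\bs(\bx,y)=3^{-n}A_y(t(\bs,\bx))/Z\;.
\]
Under the average $\q:=\E_\bs[\p_\bs]$, the example is uniform, and the label is independent of it
and equals $1$ with probability $p:=\E[A_1(T)]/Z$.
\end{definition}

\begin{definition}[High-Pass Function] \label{def:highpass}
Let $0\le\gamma<1$. A function $A:\Z\to\R$ is \emph{$(\gamma,W)$-high-pass} with \emph{constant
term} $\bar A\in\R$ if it is a finite sum $A(t)=\bar A+\sum_r\alpha_rz_r^t$, where
$\alpha_r,z_r\in\mathbb{C}$ satisfy $|z_r|=1$, $\operatorname{Re}z_r\le\gamma$ and
$\sum_r|\alpha_r|\le W$. We write $\rho:=\sqrt{5+4\gamma}/3<1$.
\end{definition}

Outside Section~\ref{ssec:sharp} we only need $\gamma=0$, for which $\rho<3/4$.

\begin{lemma} \label{lem:norm}
If $A$ is $(\gamma,W)$-high-pass and $\psi:\Sigma^n\to[-1,1]$, then the function
$\bs\mapsto\E_\bx[(A(t(\bs,\bx))-\bar A)\,\psi(\bx)]$ has norm at most $W\rho^n$.
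In particular, $|\E[A(T)]-\bar A|\le W\rho^n$.
\end{lemma}

\begin{proof}
Let $z$ be one of the $z_r$. The operator $(K_z\psi)(\bs)=\E_\bx[z^{t(\bs,\bx)}\psi(\bx)]$ is the
$n$-th Kronecker power of
\[
\frac13\begin{pmatrix}z&1&1\\1&z&1\\1&1&z\end{pmatrix}.
\]
This matrix multiplies $(1,1,1)$ by $(z+2)/3$ and its orthogonal complement by $(z-1)/3$.
Both numbers have modulus at most $\rho$, because $|z+2|^2=5+4\operatorname{Re}z$ and
$|z-1|^2\le4$. Hence $\|K_z\psi\|\le\rho^n$. The function in the statement is
$\sum_r\alpha_rK_{z_r}\psi$, so the triangle inequality gives the bound. For the last claim, take
$\psi=1$.
\end{proof}

\begin{proposition}[Generic SQ Lower Bound] \label{prop:generic}
Suppose that $A_0,A_1$ are $(\gamma,W)$-high-pass and $2W\rho^n/Z\le\tau^2$. For every
$\tau$-bounded SQ algorithm there are an $\bs$ and a valid oracle for $\p_\bs$ such that, with
probability at least $1-2\tau$, the output $h$ has squared error at least $p(1-p)-\tau$.
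For $\{0,1\}$-valued $h$, the bound improves to $\min\{p,1-p\}-\tau$.
\end{proposition}

\begin{proof}
For a query $\psi$ we have $\E_{\p_\bs}[\psi]=Z^{-1}\sum_{y}\E_\bx[A_y(t(\bs,\bx))\psi(\bx,y)]$.
By Lemma~\ref{lem:norm}, this function of $\bs$ is within $2W\rho^n/Z\le\tau^2$ of a constant in
norm, so its variance is at most $\tau^4$. Its mean is $\E_\q[\psi]$. By Chebyshev's inequality,
\begin{equation} \label{eq:cheb}
\Pr_\bs\big[\,|\E_{\p_\bs}[\psi]-\E_\q[\psi]|>\tau\,\big]\le\tau^2\;.
\end{equation}
Let the oracle answer $\E_\q[\psi]$ whenever this is valid, and $\E_{\p_\bs}[\psi]$ otherwise.

Fix the algorithm's coins and consider the run in which every answer is $\E_\q[\psi]$. Its list of
queries and its output $h$ do not depend on $\bs$. Clip $h$ to $[0,1]$, which cannot increase its
error, and append $(h(\bx)-y)^2$ to the list. For all but a $(1/\tau+1)\tau^2\le2\tau$ fraction of
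$\bs$, the event in~\eqref{eq:cheb} occurs for no function on the list. For these $\bs$ the actual
run is the one considered, and its error is at least $\E_\q[(h(\bX)-Y)^2]-\tau$. Under $\q$ the
label is independent of the example. So this expectation is at least $p(1-p)$, and at least
$\min\{p,1-p\}$ if $h$ is $\{0,1\}$-valued. Averaging over the coins gives the required $\bs$.
\end{proof}

\subsection{Construction of Univariate High-Pass Weights} \label{ssec:univariate}

\begin{proposition} \label{prop:weights}
Let $J$ be a set of multiples of $4$ in $[0,n]$, and let $a(t)=\I[4\mid t]$. There is a function
$b:\Z\to\R_{\ge0}$ such that:
\begin{enumerate}
\item $b(t)=\I[t\notin J]$ for every multiple $t$ of $4$ in $[0,n]$.
\item $a$ and $b$ are $(0,n)$-high-pass, with constant terms $1/4$ and $1$ respectively.
\end{enumerate}
\end{proposition}

We use the following form of Fej\'er interpolation.

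\begin{lemma} \label{lem:fejer}
Let $q\ge2$ be an integer and $J$ a set of multiples of $q$ in $[0,n]$. There is a function
$\varphi:\Z\to[0,1]$ such that (i) $\varphi(t)=\I[t\in J]$ for every multiple $t$ of $q$ in
$[0,n]$, and (ii) $\varphi(t)=\sum_r\alpha_re^{\bi\theta_rt}$ with $\theta_r\in(-2\pi/q,2\pi/q)$
and $\sum_r|\alpha_r|\le n$.
\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi\bi/(qn)}$, and consider the unit vectors
$\be_t=n^{-1/2}(\omega^{kt})_{k=0}^{n-1}\in\mathbb{C}^n$ for $t\in\Z$. The vectors
$\be_0,\be_q,\dots,\be_{(n-1)q}$ form the orthonormal Fourier basis. Let $\varphi(t)$ be the
squared length of the projection of $\be_t$ onto the span of $\{\be_j:j\in J\}$. Then
$0\le\varphi\le1$, and (i) holds by orthonormality. For (ii), expand
\[
\varphi(t)=\sum_{j\in J}|\langle\be_t,\be_j\rangle|^2
=\frac1{n^2}\sum_{j\in J}\sum_{k,l=0}^{n-1}\omega^{(k-l)(t-j)}\;,
\]
and note that $|k-l|<n$ and $|J|\le n$.
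\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Take $\varphi$ from Lemma~\ref{lem:fejer} with $q=4$, and set $b(t)=1-(-1)^t\varphi(t)\ge0$.
Property~1 follows from (i). Property~2 follows from
\[
a(t)=\tfrac14\big(1+\bi^t+(-1)^t+(-\bi)^t\big),\qquad
b(t)=1-\sum_r\alpha_r(-e^{\bi\theta_r})^t\;,
\]
since $|\theta_r|<\pi/2$ implies $\operatorname{Re}(-e^{\bi\theta_r})<0$.
\end{proof}

\subsection{Parameter Setting and Boolean Embedding} \label{ssec:parameters}

\begin{proposition}[Hard Instances] \label{prop:hard}
Fix $0<\eta\le1/2$. There are distributions $\D_\bs$ on $\{0,1\}^d\times\{0,1\}$ and vectors
$\bw_\bs\in\{\pm1\}^d$ with the following properties, where $(\bX,Y)\sim\D_\bs$ and
$G:=\I[\langle\bw_\bs,\bX\rangle>0]$.
\begin{enumerate}
\item Almost surely $X_1=1$, and $\langle\bw_\bs,\bX\rangle$ is either equal to $1$ or at most $-3$.
\item $\Pr[Y\ne G\mid\bX]\in\{0,\eta\}$, and $\Pr[Y\ne G]=O(\zeta^2)$.
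\item No $\tau$-bounded SQ algorithm learns the family $\{\D_\bs\}$ to squared error $\eta/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set
\[
n=\lceil8(\log d)^{c_1}\rceil,\qquad R=\sqrt{n(\log d)^{c_2}},\qquad
J=\{j\in4\Z\cap[0,n]:|j-n/3|\le R\}\;,
\]
so that $1\le|J|\le R$. Take $a,b$ from Proposition~\ref{prop:weights}, and let $\p_\bs$ be the
hidden string distribution with $A_1=\eta a$ and $A_0=(1-\eta)b$. By Lemma~\ref{lem:norm},
\[
Z=1-\frac{3\eta}{4}+o(1)\ge\frac12,\qquad p=\frac{\eta}{4-3\eta}+o(1)\;.
\]

\paragraph{The embedding.}
Let $\bu(\bx)\in\{0,1\}^{4n}$ list the $3n$ indicators $\I[x_k=c]$, followed by $n$ ones.
For $j\in J$, let $\bv_{\bs,j}\in\{\pm1\}^{4n}$ be $+1$ on the indicators with $c=s_k$ and on $n-j$
of the ones, and $-1$ elsewhere. Writing $t=t(\bs,\bx)$, we get
$\langle\bv_{\bs,j},\bu(\bx)\rangle=(2t-n)+(n-2j)=2(t-j)$. Define vectors of length $d$ by
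\[
V(\bx)=\big(1,\ \bu(\bx)^{\otimes2|J|},\ 0,\dots,0\big),\qquad
\bw_\bs=\Big(1,\ -\bigotimes_{j\in J}\bv_{\bs,j}^{\otimes2},\ 1,\dots,1\Big)\;.
\]
There is room for the tensors, since
$2|J|\log(4n)=O((\log d)^{(c_1+c_2)/2}\log\log d)=o(\log d)$. The map $V$ is injective and does
not depend on $\bs$. Let $\D_\bs$ be the image of $\p_\bs$ under $(\bx,y)\mapsto(V(\bx),y)$. Then
\[
\langle\bw_\bs,V(\bx)\rangle=1-\prod_{j\in J}4(t-j)^2\;.
\]
This proves property~1 and shows that $G=\I[t\in J]$.

\paragraph{The noise.}
If $t\in J$, then $A_0(t)=0$ and so $Y=1=G$. If $4\nmid t$, then $A_1(t)=0$ and so $Y=0=G$.
In the remaining case $t$ is a multiple of $4$ with $|t-n/3|>R$. Here $G=0$, $A_1(t)=\eta$ and
$A_0(t)=1-\eta$, so the label is wrong with probability exactly $\eta$.
By Fact~\ref{fact:hoeffding},
\[
\Pr[Y\ne G]\le(\eta/Z)\,\Pr[|T-n/3|>R]\le2\eta\zeta^2/Z=O(\zeta^2)\;.
\]

\paragraph{The lower bound.}
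An SQ algorithm for $\D_\bs$ gives one for $\p_\bs$ with the same error, by composing its queries
and its hypothesis with $V$. Since $(3/4)^8<e^{-2.2}$, we have
$2n\rho^n/Z\le4n\tau^{2.2}\le\tau^2$. Proposition~\ref{prop:generic} therefore applies with
$\gamma=0$ and $W=n$. For some $\bs$ and some valid oracle, with probability at least $1-2\tau$,
the error is at least
\[
p(1-p)-\tau=\frac{4\eta(1-\eta)}{(4-3\eta)^2}+o(1)>\frac\eta4\;.
\]
The last step uses $16(1-\eta)-(4-3\eta)^2=\eta(8-9\eta)>0$.
\end{proof}

\section{Concrete SQ Hardness Results} \label{sec:concrete}

Each theorem now follows from Proposition~\ref{prop:hard} by naming the two labels suitably.

\subsection{SQ Hardness for Low-Weight Boolean Halfspaces} \label{ssec:ltf}

\begin{proof}[Proof of Theorem~\ref{thm:ltf}]
Use the label $2Y-1$. By property~1, $\sign(\langle\bw_\bs,\bX\rangle)=2G-1$. By property~2, the
noise is $\eta$-Massart and $\opt=O(\zeta^2)\le\zeta$. The 0-1 error of a $\{\pm1\}$-valued
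hypothesis $h$ equals the squared error of $(1+h)/2$ under $\D_\bs$, so property~3 applies.
\end{proof}

\subsection{SQ Hardness for ReLUs} \label{ssec:relu}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Use $\D_\bs$ as it is. By property~1, $\relu(\langle\bw_\bs,\bX\rangle)=G$. By property~2, the
noise is $\eta$-Massart and $\opt\le\Pr[Y\ne G]\le\zeta$. Property~3 is the lower bound.
\end{proof}

\subsection{SQ Hardness for Other Activations and $L_2$-Massart Noise} \label{ssec:L2}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Negating the weights if necessary, assume that $f$ converges at $-\infty$. Take $\D_\bs$ with
$\eta=1/3$ and use the label $\lambda(Y)$, where $\lambda(y)=f_-+\Delta y$. Since $X_1=1$, there is
a vector $\bw'$ of total weight $O(d^2)$ with
\[
\langle\bw',\bX\rangle=c_++d\,(\langle\bw_\bs,\bX\rangle-1)\;.
\]
This equals $c_+$ if $G=1$ and is at most $c_+-4d$ if $G=0$. So $f(\langle\bw',\bX\rangle)$ is
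within $\delta=O(d^{-\kappa})$ of $\lambda(G)$, and
\[
\big(\lambda(Y)-f(\langle\bw',\bX\rangle)\big)^2\le2\Delta^2\,\I[Y\ne G]+2\delta^2\;.
\]
Given $\bX$, the right side has expectation at most $2\Delta^2/3+o(1)\le4\cdot(2\Delta^2/9)$, which
is the noise condition. Its overall expectation is $O(\zeta^2+d^{-2\kappa})\le\zeta$, because
$c_2<1$. Finally, if $h$ has error at most $\Delta^2/12$, then $\lambda^{-1}\circ h$ has error at
most $1/12$ under $\D_\bs$, so property~3 applies.
\end{proof}

If $f$ vanishes on the negative axis, then $\delta=0$. In that case the same construction, for any
fixed $\eta$, has $\eta$-Massart noise in the sense of Definition~\ref{def:massart} and rules out
error $\Delta^2\eta/4$.

\subsection{The Sharp Error Threshold for Halfspaces} \label{ssec:sharp}

\begin{theorem} \label{thm:sharp}
For every fixed $\epsilon>0$, Theorem~\ref{thm:ltf} holds with $\eta-\epsilon$ in place of $\eta/4$.
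\end{theorem}

Following the idea of~\cite{NT22}, we let $b$ be close to $a$ in the tails and a slightly displaced
copy of $a$ in the center. The function $\varphi$ blends the two.

\begin{proof}
Fix an even $q\ge4$ with $\sin^2(\pi/q)<\epsilon$, and let $\sigma=1/\cos^2(\pi/q)\in(1,2]$.
Put $\gamma=\cos(2\pi/q)$ and $n=\lceil C(\log d)^{c_1}\rceil$, where $C$ is a constant with
$\rho^C\le e^{-3}$. Define $R$, $J$, $a$ and $\varphi$ as before, with modulus $q$ in place of $4$.
Let $b_0,b_1$ be the $q$-periodic functions with
\[
b_0(0)=1,\qquad b_0(q/2)=\sigma-1,\qquad b_1(\pm1)=\sigma/2\;,
\]
and with value $0$ at all other residues. Set
$b=(1-\varphi)b_0+\varphi b_1=b_0+\varphi\cdot(b_1-b_0)$. Then $b\ge0$, and $b(t)=\I[t\notin J]$ on
the multiples of $q$ in $[0,n]$.

Expand $b_0$ and $b_1$ in the characters $e^{2\pi\bi kt/q}$. All coefficients have modulus at most
$\sigma/q$. The two functions share the coefficient $\sigma/q$ at $k=0$. They also share the
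coefficients at $k=\pm1$, because $2-\sigma=\sigma\cos(2\pi/q)$. So $b_1-b_0$ involves only
$2\le k\le q-2$. By Lemma~\ref{lem:fejer}, the frequencies of $\varphi\cdot(b_1-b_0)$ then lie in
$(2\pi/q,\,2\pi-2\pi/q)$. Hence $a$ and $b$ are $(\gamma,4n+2)$-high-pass, with constant terms
$1/q$ and $\sigma/q$.

With $A_1=\eta a$ and $A_0=(1-\eta)b$, Lemma~\ref{lem:norm} gives $Z\ge1/q$ and
$p=\eta/(\eta+(1-\eta)\sigma)+o(1)$. The limit of $p$ lies in $[\eta/\sigma,\eta)$, and
$\eta/\sigma>\eta-\epsilon$. The embedding and the noise analysis of Proposition~\ref{prop:hard}
carry over with modulus $q$. Since $2(4n+2)\rho^n/Z=O(n\tau^3)\le\tau^2$,
Proposition~\ref{prop:generic} gives 0-1 error at least $\min\{p,1-p\}-\tau>\eta-\epsilon$.
\end{proof}

\section{Conclusion and Future Directions} \label{sec:conclusion}

The SQ hardness of learning single neurons with Massart noise follows from two explicit weights,
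$\I[4\mid t]$ and $1-(-1)^t\varphi(t)$, neither of which has a small nonzero frequency.
The restriction $c_1+c_2<2$, which also appears in~\cite{DK22}, comes from the dimension of the
tensor embedding. It would be interesting to know whether a more economical embedding gives
hardness of constant error when $\opt=d^{-\Omega(1)}$, or a lower bound beyond quasi-polynomial.

\end{document}
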